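# Hierarchical Clustering into Graphs of Bounded Intrinsic Diameter: Hardness and Diameter Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hierarchical $\mathcal F$-Clustering, a graph is split recursively under Dasgupta's objective until every cluster lies in a class $\mathcal F$. Szyfelbein and Dereniowski gave an $O(\log n)$-approximation for clusters of diameter at most $d$, with distances taken from a metric fixed in advance. We ask how far this guarantee extends when distances are measured inside the cluster. For every fixed $d\ge2$ and $\epsilon>0$, we prove that the problem becomes NP-hard to approximate within $n^{2-\epsilon}$ on unweighted graphs, where ratio $n^2$ is trivial.

We then let the algorithm return clusters of diameter $n^\gamma$, still comparing it with the optimum for diameter $d$. Assume that $d\ge5$ is fixed, the graph is unweighted and $\mathrm P\ne\mathrm{NP}$. We show that a polylogarithmic ratio is possible **if and only if $\gamma\ge2/3$**. Below this threshold we rule out the ratio $n^{\max\{2-6\gamma,\,2/3-\gamma\}-\epsilon}$, and this exponent is optimal for $\gamma\le1/5$. For the corresponding flat problem, $d$-Club Cluster Edge Deletion, the optimal exponent is $\max\{2-6\gamma,0\}$ for all $\gamma\in[0,1]$. Thus, for $1/3\le\gamma<2/3$, the flat problem has a polylogarithmic approximation while the hierarchical one is polynomially hard.

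**Keywords:** Hierarchical $\mathcal F$-Clustering, Strong Diameter, Clubs, Hardness of Approximation, Bicriteria Approximation.

## 1 Introduction

A hierarchical clustering of a graph $G$ is a tree of successively finer vertex sets. Dasgupta's objective [5] charges each cut edge the size of the cluster in which it is cut. Szyfelbein and Dereniowski [13] proposed to stop the refinement once a cluster belongs to a prescribed class. One of their two main applications is an $O(\log n)$-approximation for clusters of diameter at most $d$.

The diameter of a set $S\subseteq V(G)$ has two standard meanings. Its *ambient* (weak) diameter is the largest distance in $G$ between two vertices of $S$. Its *intrinsic* (strong) diameter is the diameter of $G[S]$. A set of intrinsic diameter at most $d$ is a *$d$-club*. The algorithm of [13] separates pairs that are far apart in a fixed metric, so it controls the ambient diameter. A short path between two vertices of a final cluster may use edges that have been cut.

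Can the result be strengthened so that the final clusters are themselves graphs of small diameter? If not, how large a diameter must we tolerate to recover a logarithmic ratio?

### 1.1 Motivations and applications

Intrinsic diameter matters whenever a cluster is used on its own, for instance as a subnetwork that routes its own messages. Passing from ambient to intrinsic diameter is often cheap: in network decomposition it costs only polylogarithmic factors [3]. One might expect the same here.

The question also tests the method of [13], which builds a hierarchy from solutions of flat partitioning problems. That framework assumes closure under subgraphs, which clubs lack. We show that for clubs the flat and hierarchical problems can behave very differently.

### 1.2 Our results and techniques

Graphs are unweighted unless stated otherwise, and all hardness claims assume $\mathrm P\neq\mathrm{NP}$.

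For $d=1$ the two diameter requirements coincide, so [13] applies. Our first result is that for every fixed $d\ge2$ the intrinsic problem has no $n^{2-\epsilon}$-approximation (Theorem 4.1). Cutting all edges at the root is therefore essentially the best algorithm in the worst case. The same bound holds for the flat problem, which asks for a partition into $d$-clubs cutting the fewest edges.

Our main results concern algorithms that may return $D$-clubs, for $D=n^\gamma$. For every fixed $d\ge5$, Theorems 4.2, 4.3 and 5.1 give the following exponents of $n$ in the best approximation ratio.

| Range of $\gamma$ | Hierarchical, lower bound | Hierarchical, upper bound | Flat, exact |
|---|---|---|---|
| $[0,1/5]$ | $2-6\gamma$ | $2-6\gamma$ | $2-6\gamma$ |
| $[1/5,4/15]$ | $2-6\gamma$ | $1-\gamma$ | $2-6\gamma$ |
| $[4/15,1/3]$ | $2/3-\gamma$ | $1-\gamma$ | $2-6\gamma$ |
| $[1/3,1/2]$ | $2/3-\gamma$ | $1-\gamma$ | $0$ |
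| $[1/2,2/3]$ | $2/3-\gamma$ | $2-3\gamma$ | $0$ |
| $[2/3,1]$ | $0$ | $0$ | $0$ |

At $D=n^{2/3}$ we recover the ratio $O(\log n)$. With polynomially bounded edge costs and vertex weights, which [13] allows, no fixed polynomial ratio is possible for any $\gamma<1$ (Theorem 4.4). The constructions also give unconditional gaps between the ambient and intrinsic optima (Corollary 4.5).

The lower bounds use long paths of large cliques. These are expensive to cut, and they have small diameter only when certain shortcut vertices are present. Two neighboring paths compete for the same shortcuts, and supplying both requires solving an NP-hard problem.

Two such paths do not suffice, since an algorithm with relaxed diameter can keep them in one cluster. We prevent this in two ways. In a *chain* of $D+1$ paths, keeping all of them together violates the diameter bound. This gives the factor $n^2/D^6$. In a *binary tree* of paths with geometrically decreasing widths, keeping them together is feasible, but it moves many cheap cuts to the top of the hierarchy. This gives the factor $n^{2/3}/D$, which has no flat counterpart.

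### 1.3 Related work

**Hierarchical clustering.** Dasgupta's objective has an $O(\sqrt{\log n})$-approximation, and no constant one under the Small Set Expansion Hypothesis [4]. The lower bound of [13] transfers this hardness to ambient diameter.

**Clustering into clubs.** For $d=1$ the flat problem is Cluster Deletion, which has a $2$-approximation and is as hard to approximate as Vertex Cover; see [2]. For $d=2$ it is NP-hard [11]. Polynomial inapproximability is known for other objectives, such as finding a largest club [1] or covering with few clubs [6]. We know of no earlier polynomial inapproximability bound for edge deletion into clubs or for its hierarchical version.

Two parameterized lower bounds use gadgets close to ours. Gaikwad [8] uses reinforced paths that compete for shortcuts, with the diameter bound as part of the input. Feng, Xiao and Tian [7] exclude polynomial kernels for $d=2$ using designated pairs whose short connections need particular vertices. Encoding Set Splitting by two sets that compete for vertices also appears in [14]. What is new here is the size of the gaps and the two arrangements that make them survive a polynomial relaxation of the diameter.

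**Low-diameter decompositions.** The conversion in [3] bounds the fraction of the graph that is discarded. We need bounds relative to an optimum that may be very small. Our algorithms combine the random shifts of Miller, Peng and Xu [12] with a charging argument that provides such bounds.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices, and $\delta(S)$ is the set of edges leaving $S$. Hidden constants may depend on the fixed integer $d\geq 1$. The notation $\tilde O$ also hides powers of $\log n$.

A *clustering tree* $T$ is a rooted tree of nonempty vertex sets, called clusters. Its root is $V$, and the children of each non-leaf cluster partition that cluster. An edge whose ends lie in different leaves *pays* the size of the smallest cluster containing both ends. The cost $c(T)$ is the total payment. In the weighted version, the edge pays its own cost times the weight of that cluster.

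In [13], clusters are connected and an edge may be deleted without separating its ends. Neither convention matters here. Replacing inner clusters by their components does not increase the cost. Keeping an edge until its ends are separated increases neither the cost nor any distance.

### 2.1 Problem definitions

- **HC-$\mathcal I_d$:** find a cheapest clustering tree whose leaves are $d$-clubs. Its cost is $\mathrm{OPT}_d$.
- **$d$-Club Cluster Edge Deletion ($d$-CED):** partition $V$ into $d$-clubs with the fewest edges between parts. This number is $\mathrm{CUT}_d$.
- **Set Splitting:** given a nonempty family $\mathcal C$ of nonempty subsets of $X$, decide whether $X$ has a partition into two sets that both meet every member of $\mathcal C$. This problem is NP-complete [9].

For $D\ge d$, a *$(\rho,D)$-approximation* for either of the first two problems is a polynomial-time algorithm that returns a solution with $D$-clubs, of cost at most $\rho$ times the optimum for $d$-clubs. As a diameter bound, $n^\gamma$ means $\max\{d,\lfloor n^\gamma\rfloor\}$.

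**Observation 2.1.** *Both problems have an $(n^2,d)$-approximation.*

*Proof.* If $V$ is a $d$-club, return it. Otherwise $\mathrm{CUT}_d\ge1$ and $\mathrm{OPT}_d\ge n$, while splitting $V$ into singletons costs $|E|$ and $n|E|$, respectively. ∎

## 3 General framework for lower bounds

### 3.1 Thick paths

A *thick path* $P$ of width $w$ is a sequence of at least two disjoint $w$-cliques, called *layers*, with all edges between consecutive layers. We write $|P|$ for its number of vertices. A set *holds* $P$ if it contains more than half of every layer.

**Lemma 3.1.** *Let $P$ be a thick path of width $w$ in $G$.*

1. *If no part of a partition of $V$ holds $P$, then at least $w^2/4$ edges of $P$ join different parts.*
2. *If no leaf of a clustering tree holds $P$, then the edges of $P$ pay at least $w^2|P|/8$.*

*Proof.* Suppose that no part contains a majority of some layer. Then every vertex of an adjacent layer has at least $w/2$ cut edges to it. Otherwise every layer has a majority part, and these parts differ for some two consecutive layers. At least $w^2/4$ edges join the two majorities. This proves (1).

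For (2), let $U$ be a lowest cluster holding $P$. It is not a leaf. Apply (1) to the partition formed by the children of $U$ and by $V\setminus U$. Each edge between these parts pays at least $|U|>|P|/2$. ∎

### 3.2 The construction

Fix a Set Splitting instance $(X,\mathcal C)$ of size $s=|X|+|\mathcal C|$ and an integer $D\ge5$. Let $H$ be a tree with at least one edge and maximum degree at most three, with a width $w_b$ at each node $b$. We build $G$ from four kinds of pieces.

1. **Locks.** Each edge $e$ of $H$ gets a copy $X_e$ of $X$, called its *lock*. For each node $b$, the locks of the edges at $b$ together form a clique.
2. **Paths.** Each node $b$ gets a thick path $P_b$ of width $w_b$. It is a concatenation of *windows* of $2D+3$ layers each. There is one window $(e,C)$ for every edge $e$ at $b$ and every $C\in\mathcal C$.
3. **Hubs.** Each layer of a window $(e,C)$ gets its own *hub*. This vertex is adjacent to that layer and to the copy of $C$ in $X_e$.
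4. **Tails.** A node $b$ may also get a *tail*. This is a thick path $Y_1,\dots,Y_{D+1}$ of width $\tau\le w_b$, with $Y_1$ completely joined to the last layer of $P_b$ and to that layer's hub. We put $\tau=0$ if there are no tails.

Each node $b$ accounts for $O(sDw_b)$ vertices, and $|P_b|\ge2Dw_b$. Each lock $X_e$ separates the pieces on the two sides of $e$.

**Lemma 3.2.** *If the instance can be split, then*
$$\mathrm{OPT}_5=O\big((s^2D+\tau^2)\,n\log n\big).$$
*If moreover there are no tails, then $\mathrm{CUT}_5=O(s^2D\,|E(H)|)$.*

*Proof.* Divide each lock between the two ends of its edge according to the splitting. Let $W_b$ consist of $P_b$, its hubs, the lock vertices given to $b$, and $Y_1$ if $b$ has a tail. The lock vertices of $W_b$ form a clique. Every hub of $W_b$ is adjacent to this clique, and every remaining vertex is adjacent to a hub. Hence $W_b$ is a $5$-club.

Separating the sets on the two sides of an edge $e$ of $H$ cuts only edges that touch $X_e$. There are $O(s^2D)$ of these, which gives the flat bound.

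A tree of maximum degree at most three with at least two nodes has an edge that leaves at most $3/4$ of the nodes on each side. Split $H$ recursively at such edges, keeping each tail with its node. This takes $O(\log n)$ rounds. The clusters of one round are disjoint, so each round costs $O(s^2Dn)$.

Finally, repeatedly halve each sequence $W_b,Y_2,\dots,Y_{D+1}$. This takes $O(\log n)$ rounds, each of cost at most $\tau^2n$. ∎

**Lemma 3.3.** *Suppose that the instance cannot be split, and fix a partition of $V$ into $D$-clubs.*

1. *If $b,b'$ are adjacent in $H$ and both $P_b$ and $P_{b'}$ are held by parts, then they are held by the same part.*
2. *If a part $S$ holds $P_b$ and $b$ has a tail, then at least $\tau^2/4$ edges touching that tail leave $S$.*

*Proof.* Let a part $S$ hold $P_b$, and consider a window $(e,C)$ of $P_b$. We claim that $S$ meets the copy of $C$ in $X_e$. The set $S$ contains a vertex in the middle layer of the window and a vertex in its first layer. If the claim fails, a path in $G[S]$ from the middle layer stays among the layers and hubs of the window until it reaches an end layer. Each hub sees only one layer, so this takes at least $D+1$ steps, a contradiction.

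Thus, if distinct parts $S,S'$ held $P_b,P_{b'}$, the disjoint sets $S\cap X_{bb'}$ and $S'\cap X_{bb'}$ would both meet every member of $\mathcal C$. This would give a splitting, which proves (1).

For (2), let $Y_0$ be the last layer of $P_b$. The set $S$ contains a majority of $Y_0$. It avoids $Y_{D+1}$, which is at distance $D+1$ from $Y_0$. Take the last $i$ for which $S$ contains a majority of $Y_i$. At least $\tau^2/4$ edges join $S\cap Y_i$ to $Y_{i+1}\setminus S$. ∎

## 4 Inapproximability Results

### 4.1 The exact diameter bound

The locks produce clubs of diameter five. To cover every $d\ge2$, we start with a separate reduction. Its second step follows the parity constructions used for maximum clubs, as in [1].

**Theorem 4.1.** *For every fixed $d\ge2$ and $\epsilon>0$, neither HC-$\mathcal I_d$ nor $d$-CED has an $(n^{2-\epsilon},d)$-approximation, unless $\mathrm P=\mathrm{NP}$.*

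*Proof.* Take a 3-CNF formula with $m$ clauses, none of which contains complementary literals. Put $q=d+1$ and $w=m^K$ for a large constant $K$.

*Step 1: the old vertices.* Take a thick path $P$ of width $w$ with layers $\Lambda_0,\dots,\Lambda_{(4m-1)q}$. For $0\le i<2m$, add a hub $h_i$ adjacent to all of $\Lambda_{2iq}\cup\Lambda_{(2i+1)q}$. For each clause $j\in\{0,\dots,m-1\}$, add three *literal vertices*, one for each of its literals, adjacent to $h_{2j}$ and $h_{2j+1}$.

A *type* is a layer, a single hub or a single literal vertex. The following pairs of types are *critical*:

- the layers $\Lambda_{2iq}$ and $\Lambda_{(2i+1)q}$, for each $i$;
- the hubs $h_{2j}$ and $h_{2j+1}$, for each $j$;
- any two vertices of complementary literals.

The type $\Lambda_1$ belongs to no critical pair.

*Step 2: the new vertices.* Let $r=\lfloor(d-1)/2\rfloor$. To each type attach a *stalk*, which is a path on $r$ new vertices whose first vertex is adjacent to the whole type. Its last vertex is the *tip*. When $r=0$, the tip is the type itself. For each non-critical pair of distinct types, proceed as follows.

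- If $d=2r+1$, join their tips.
- If $d=2r+2$, add a *connector* completely joined to both tips.

Make the connectors a clique. The resulting graph has $n=\Theta(mw)=\Theta(|P|)$ vertices.

*Claim A. Any two vertices, other than old vertices of a critical pair, are joined by a path of length at most $d$ whose inner vertices are new.*

Vertices of one type are adjacent, and the construction joins non-critical types by a path of length $d$. For odd $d$, any two tips are within distance two through the tip of $\Lambda_1$. For even $d$, they are within distance three through connectors. A stalk vertex is within $r-1$ of its tip, so it reaches every old or stalk vertex in at most $d$ steps. A connector reaches every vertex in at most $r+2\le d$ steps.

*Claim B. In any induced subgraph, a shortest path between vertices of a critical pair uses only old vertices if its length is at most $d$.*

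A maximal run of new vertices on this path joins two old vertices. Their types differ, since the path is shortest. Such a segment has length at least $d$, and at least $d+1$ if the two types form a critical pair. The first bound forces it to be the whole path, and the second then gives a contradiction.

**YES case.** Fix a satisfying assignment. Make each false literal vertex a singleton, and let $S$ contain all other vertices. Every critical pair in $S$ has a common neighbor in $S$, namely a hub or a true literal. By Claim A, $S$ is a $d$-club. Literal vertices have degree $O(m)$, so $\mathrm{CUT}_d=O(m^2)$ and $\mathrm{OPT}_d=O(m^2n)$.

**NO case.** Suppose that the formula is unsatisfiable and that a $d$-club $S$ holds $P$. By Claim B, critical pairs in $S$ are joined by paths of length at most $d$ through old vertices of $S$.

Only layers with index divisible by $q$ see a hub, and each of them sees exactly one. No path of length at most $d$ inside $P$ joins two of these layers. Hence the short path from $S\cap\Lambda_{2iq}$ to $S\cap\Lambda_{(2i+1)q}$ uses $h_i$. So $S$ contains all hubs.

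For the same reason, a short path of old vertices with both ends outside $P$ cannot enter $P$: it would have to leave through the hub by which it entered. Outside $P$, the old vertices induce disjoint copies of $K_{2,3}$, one for each clause. The pair $h_{2j},h_{2j+1}$ therefore forces a literal of clause $j$ into $S$. Complementary literals lie in different copies, so $S$ contains no such pair. The literals in $S$ thus satisfy the formula, a contradiction.

By Lemma 3.1, $\mathrm{CUT}_d\ge w^2/4$ and $\mathrm{OPT}_d=\Omega(w^2n)$. In both problems, the gap between the two cases is $\Omega(w^2/m^2)=\Omega(n^{2-4/K})$. It remains to take $K>4/\epsilon$. ∎

### 4.2 A chain of locks

The next three proofs share the following setup. Given a Set Splitting instance of sufficiently large size $s$, put
$$\nu=s^K,\qquad D=\max\{d,\lfloor\nu^\gamma\rfloor\},$$
where $K$ is a large constant. We build a graph with $n\le\nu$ vertices. An algorithm with diameter bound $n^\gamma$ then returns $D$-clubs, and $\mathrm{OPT}_d\le\mathrm{OPT}_5$ for $d\geq5$. It therefore suffices to bound the gap between $\mathrm{OPT}_5$ in the YES case and $\mathrm{OPT}_D$ in the NO case. The same applies to $\mathrm{CUT}$. We may assume that $\epsilon$ is small enough for the stated exponents to be positive.

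**Theorem 4.2.** *Fix $d\ge5$, $0\le\gamma<1/3$ and $\epsilon>0$. Neither HC-$\mathcal I_d$ nor $d$-CED has an $(n^{2-6\gamma-\epsilon},n^\gamma)$-approximation, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $H$ be a path $b_0,\dots,b_D$, with all widths equal to $w$ and no tails. Then $n=O(sD^2w)$, so we can take $w=\Theta(\nu/(sD^2))$.

**YES case.** Lemma 3.2 gives $\mathrm{CUT}_5=O(s^2D^2)$ and $\mathrm{OPT}_5=O(s^3D^3w\log\nu)$.

**NO case.** A path from $P_{b_0}$ to $P_{b_D}$ visits all $D$ locks, so its length exceeds $D$. No $D$-club holds both of these thick paths. By Lemma 3.3(1), every partition into $D$-clubs leaves some $P_b$ unheld. Lemma 3.1 gives $\mathrm{CUT}_D\ge w^2/4$ and $\mathrm{OPT}_D\ge Dw^3/4$.

Both gaps are
$$\Omega\!\left(\frac{w^2}{s^3D^2\log\nu}\right)=\Omega\!\left(\frac{\nu^2}{s^5D^6\log\nu}\right).$$
This exceeds $\nu^{2-6\gamma-\epsilon}$ for large $K$. ∎

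### 4.3 A tree of locks

In the next construction, cutting the tails is unavoidable. What matters is the size of the cluster in which they are cut.

**Theorem 4.3.** *Fix $d\ge5$, $0\le\gamma<2/3$ and $\epsilon>0$. HC-$\mathcal I_d$ has no $(n^{2/3-\gamma-\epsilon},n^\gamma)$-approximation, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $H$ be a complete binary tree with $R\ge2$ bottom nodes, which have height zero. Put
$$\tau=\lceil\sqrt D\,\rceil,\qquad w=\lceil\sqrt R\,\rceil\,\tau .$$
A node at height $j$ gets width $2^jw$, and every bottom node gets a tail of width $\tau$. The widths at each height sum to $Rw$, so
$$n=O(sDRw\log R)=O\big(s(RD)^{3/2}\log R\big).$$
Choose $R$ to be the largest power of two for which $n\le\nu$. For large $K$ it exists and satisfies $R=\Omega\big((\nu/(s\log\nu))^{2/3}/D\big)$.

**YES case.** Lemma 3.2 gives $\mathrm{OPT}_5=O(s^3D^2Rw\log^2\nu)$.

**NO case.** Fix a clustering tree whose leaves are $D$-clubs. Call a node $b$ of $H$ *broken* if no leaf holds $P_b$. We assign to each bottom node a separate payment of
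$$M=\tau^2DRw/4.$$
There are two cases.

1. *The bottom node has a broken ancestor, possibly itself.* By Lemma 3.1, the edges of the thick path of a broken node at height $j$ pay at least $8^jDw^3/4$. Since $w^2\ge R\tau^2$, this is at least $2^jM$. It provides $M$ for each of the $2^j$ bottom descendants of that node.
2. *The bottom node has no broken ancestor.* By Lemma 3.3(1), one leaf $U$ holds both its thick path and that of the root of $H$. The latter has width $Rw$, so $|U|\ge DRw$. By Lemma 3.3(2), at least $\tau^2/4$ edges touching the node's tail leave $U$. Each pays at least $|U|$, for a total of at least $M$.

The edge sets used for different thick paths and tails are disjoint. Hence $\mathrm{OPT}_D\ge RM\ge D^2R^2w/4$. The gap is
$$\Omega\!\left(\frac{R}{s^3\log^2\nu}\right)=\Omega\!\left(\frac{\nu^{2/3}}{s^4D\log^3\nu}\right),$$
which exceeds $\nu^{2/3-\gamma-\epsilon}$ for large $K$. ∎

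### 4.4 Weighted graphs and unconditional gaps

**Theorem 4.4.** *Fix $d\ge5$, $0\le\gamma<1$ and an integer $a\ge1$. With positive integer edge costs and vertex weights bounded by $n^{2a+6}$, HC-$\mathcal I_d$ has no $(n^a,n^\gamma)$-approximation, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $H$ be a single edge $bb'$, give $b'$ a tail, and set all widths to one. Then $n=O(sD)\le\nu$ for large $K$. Put $M=n^{a+3}$. The edges of $P_b$ and $P_{b'}$ cost $M^2$, and the edges touching the tail cost $M$. One vertex of $P_b$ has weight $M$. All other costs and weights are one.

**YES case.** First separate the set $W_b$ of Lemma 3.2. This cuts at most $n^2$ unit edges in a cluster of weight at most $2M$. Then cut the tail in a cluster of weight at most $n$. The total cost is $O(n^2M)$.

**NO case.** Cutting an edge of $P_b$ or $P_{b'}$ costs at least $M^2$. Otherwise, by Lemma 3.3, both paths lie in one leaf and an edge touching the tail leaves it. That leaf has weight at least $M$, so the cost is again at least $M^2$.

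The gap is $\Omega(n^{a+1})$. ∎

**Corollary 4.5.** *Fix $0\le\gamma<2/3$ and $\epsilon>0$. There are arbitrarily large unweighted graphs in which every clustering tree with $n^\gamma$-club leaves costs at least $n^{\max\{2-6\gamma,\,2/3-\gamma\}-\epsilon}$ times the optimum for ambient diameter five.*

*Proof.* Use $X=\{x\}$ and $\mathcal C=\{\{x\}\}$ in the constructions of Theorems 4.2 and 4.3, and let $\nu\to\infty$. The NO bounds apply. However the locks are divided, each $W_b$ has ambient diameter at most five, through the clique of all locks at $b$. The YES bounds therefore hold for the ambient problem. ∎

So no relaxation of the ambient problem, including the linear program of [13], can be rounded into $n^\gamma$-clubs with a smaller exponent of loss, even in unlimited time.

## 5 The Algorithms

**Theorem 5.1.** *Fix $d\ge1$ and let $d\le D\le n$. On unweighted graphs there are deterministic $(\rho,D)$-approximations with*

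1. *$\rho=O\big((1+n^2/D^3)\log n\big)$ for HC-$\mathcal I_d$;*
2. *$\rho=\tilde O(1+n^2/D^6)$ for $d$-CED;*
3. *$\rho=\tilde O(n/D+n^2/D^6)$ for HC-$\mathcal I_d$.*

For $D<8d$ this follows from Observation 2.1. We therefore assume that $r=\lfloor D/4\rfloor\ge2d$ and that $V$ is not a $d$-club.

We start from one of two known polynomial-time algorithms.

- The algorithm of [13] returns a clustering tree $T$ whose leaves are connected and have ambient diameter at most $d$. Its cost is within $O(\log n)$ of the best such tree, so $c(T)=O(\log n)\,\mathrm{OPT}_d$.
- Multicut has an $O(\log n)$-approximation [10]. Applied to all pairs at distance more than $d$, it gives a partition into connected sets of ambient diameter at most $d$. The number of edges between parts is $k=O(\log n)\,\mathrm{CUT}_d$.

In both cases we call the resulting sets *parts*. A part is *short* if it is an $r$-club, and *long* otherwise. Our task is to repair the long parts.

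### 5.1 Splitting the long parts

The first lemma is a variant of standard ball growing. Its proof is in Appendix A.

**Lemma 5.2.** *Any graph on $t$ vertices can be partitioned in polynomial time into $r$-clubs by cutting at most $64t^2/r^2$ edges.*

The second shows that the initial solution has already cut many edges around each long part.

**Lemma 5.3.** *In every long part $L$ one can find in polynomial time a nonempty set $N_L$ of size $O(|\delta(L)|/r)$ such that all of $L$ is within distance $r$ of $N_L$ in $G[L]$.*

*Proof.* Distances in this proof are taken in $G[L]$. An *exit* is a vertex of $L$ incident with $\delta(L)$. Every $v\in L$ is at distance more than $r/2\ge d$ from some vertex of $L$. A path of length at most $d$ joins the two in $G$, and it must leave $L$. Hence $v$ is within $d-1$ of an exit.

Let $N_L$ be a maximal set with pairwise distances greater than $r$. From each $v\in N_L$ take a shortest path $v=v_0,\dots,v_{\lfloor r/2\rfloor}$. For each multiple $i$ of $2d$ with $0\le i\le\lfloor r/2\rfloor-d$, choose an exit within $d-1$ of $v_i$. These $\Omega(r)$ exits are distinct and lie within $r/2$ of $v$. Different members of $N_L$ therefore get disjoint sets of exits. ∎

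Let $\ell$ be the number of long parts and $Z$ their total size. By Lemma 5.3, each long part has $|\delta(L)|=\Omega(D)$. In $T$, each edge of $\delta(L)$ pays at least $|L|$. In the flat case we obtain $\ell=O(k/D)$, and in the hierarchical case
$$\sum_L|L|\,|\delta(L)|\le2c(T),\qquad Z=O(c(T)/D).\tag{1}$$

*Proof of Theorem 5.1(1).* Add one level to $T$ that splits each long leaf by Lemma 5.2. By (1), the added cost is at most
$$\sum_{L\text{ long}}\frac{64|L|^3}{r^2}=O\!\left(\frac{n^2Z}{D^2}\right)=O\!\left(\frac{n^2}{D^3}\right)c(T).\qquad∎$$

### 5.2 Protecting most long parts

To gain a further factor of $D^3$, we merge most long parts with their shortcuts. We use the shifts of [12] to decide which parts to merge.

Given *shifts* $\sigma_u\in\{0,\dots,r\}$ for $u\in V$, put $f_u(v)=\sigma_u-\mathrm{dist}_G(u,v)$. The *center* of $v$ is the vertex $u$ maximizing $f_u(v)$, with ties broken by a fixed order. The *gap* $g(v)$ is the largest of these values minus the second largest. The *core* $Q_u$ consists of the vertices with center $u$ and gap greater than $d$. The following properties are proved in Appendix A.

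**Lemma 5.4.**

1. *$|g(v)-g(v')|\le2\,\mathrm{dist}_G(v,v')$ for all $v,v'$.*
2. *If $v$ has center $u$ and $g(v)>0$, then $\mathrm{dist}_G(u,v)\le r$. Every vertex on a shortest path from $v$ to $u$ has center $u$ and gap at least $g(v)$.*
3. *Distinct cores are at distance greater than $d$.*
4. *Given nonnegative rational vertex weights and an integer $\lambda\ge1$, one can compute shifts in polynomial time so that the vertices of gap at most $\lambda$ carry an $O(\lambda\log n/r)$ fraction of the weight.*

By (3), each part meets at most one core. For a part $L$, put
$$g(L)=\min_{v\in L}g(v),\qquad j(L)=\lfloor\log_2(n/|L|)\rfloor .$$
A long part is *protected* if $g(L)>d+2d\,j(L)$, and *exposed* otherwise. A protected part lies inside one core.

Let $\lambda=3d+2d\lfloor\log_2n\rfloor$. A vertex is *shallow* if its gap is at most $\lambda$, and a part is *peripheral* if it contains a shallow vertex. By Lemma 5.4(1), all vertices of an exposed part are shallow. Likewise, all vertices of a peripheral part have gap at most $\lambda+2d$.

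Consider three weightings of the parts:

- weight $1$ on each long part;
- weight $|L|$ on each long part $L$;
- weight $|L|\,|\delta(L)|$ on each part $L$.

Normalize each nonzero weighting to total one, add them, and place the weight of each part on one of its vertices. Apply Lemma 5.4(4) with $\lambda+2d$. The peripheral parts then carry at most a fraction
$$p=O(\log^2n/D)$$
of each weighting. In particular, there are at most $p\ell$ exposed parts, and their total size is at most $pZ$.

*Proof of Theorem 5.1(2).* Split every exposed part into $r$-clubs by Lemma 5.2, and keep the other parts whole. For each core $Q_u$, merge all resulting pieces that meet it.

By Lemma 5.4(2), every vertex of $Q_u$ is within $r$ of $u$ inside $Q_u$. Each merged piece is either contained in $Q_u$ or is an $r$-club meeting it. The merged set therefore has diameter at most $4r\le D$. All unmerged pieces are $r$-clubs.

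If no part is exposed, no new edge is cut. Otherwise $p\ell\ge1$, and the number of newly cut edges is at most
$$\frac{64(pn)^2}{r^2}\le\frac{64p^3n^2\ell}{r^2}=O\!\left(\frac{p^3n^2}{D^3}\right)k=\tilde O\!\left(\frac{n^2}{D^6}\right)k.\qquad∎$$

In a hierarchy, splitting exposed parts at the root would be too expensive. At the root we remove from them only the vertices that protected parts need.

*Proof of Theorem 5.1(3).* For a protected part $L\subseteq Q_u$, choose a shortest path in $G$ from each vertex of $N_L$ to $u$. The union of these paths is the *skeleton* of $L$. It lies in $Q_u$, has $O(|\delta(L)|)$ vertices, and all its gaps are at least $g(L)$.

Let $B_u$ consist of these skeletons and the non-shallow vertices of $Q_u$. Let $A_u$ be the union of $B_u$ and all short or protected parts meeting it. The sets $A_u$ are disjoint, since no part meets two cores.

Every vertex of $B_u$ is within $r$ of $u$ inside $B_u$. Every other vertex of $A_u$ is within $r$ of $B_u$ inside its own part; for protected parts this is Lemma 5.3. Hence each nonempty $A_u$ is a $D$-club.

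The children of the new root are the nonempty sets $A_u$ and the remainder $V'$, if any. Below $V'$ we use $T$ restricted to $V'$. Its leaves are whole short parts and subsets of exposed parts. We split the latter by Lemma 5.2. By (1), the total cost below the root is at most
$$c(T)+\frac{64(pZ)^3}{r^2}=O\!\left(1+\frac{p^3n^2}{D^3}\right)c(T).$$

It remains to count the edges cut at the root. There are two kinds.

1. *Edges between different parts.* If neither end is shallow, both lie in the same core and hence in the same $B_u$. So each cut edge of this kind lies in $\delta(L)$ for a peripheral part $L$.
2. *Edges inside a part $L'$.* Such a part is exposed, and one end $v$ of the edge lies in some $B_u$. Since $v$ is shallow, it lies on the skeleton of a protected part $L$. We have $g(L)\le g(v)\le\lambda$, so $L$ is peripheral. Moreover,
$$d+2d\,j(L')\ge g(L')\ge g(v)-2d>d+2d\,(j(L)-1).$$
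Thus $j(L')\ge j(L)$, which gives $|L'|<2|L|$. The skeleton of $L$ therefore accounts for $O(|L|\,|\delta(L)|)$ edges of this kind.

By the third weighting and (1), the root cuts $O(p\,c(T))$ edges. Each pays $n$. The total cost is
$$O\!\left(1+pn+\frac{p^3n^2}{D^3}\right)c(T)=\tilde O\!\left(\frac nD+\frac{n^2}{D^6}\right)c(T).\qquad∎$$

## 6 Conclusions

Unless $\mathrm P=\mathrm{NP}$, the logarithmic guarantee of [13] extends to intrinsic diameter exactly when $d\le1$. For fixed $d\ge5$ on unweighted graphs, it is recovered by allowing diameter $n^{2/3}$, and no smaller power of $n$ suffices. The flat problem has its threshold at $n^{1/3}$.

Two questions remain open. Our hierarchical bounds do not match for $1/5<\gamma<2/3$. Also, for $d\in\{2,3,4\}$ we have proved hardness only when the diameter bound is not relaxed.

## A Ball growing and shifts

### A.1 Proof of Lemma 5.2

Put $\kappa=64t/r^2$. In the remaining graph choose any vertex, and let $b_i$ be the size of its ball of radius $i$. We claim that for some $i\le r/2$, at most $\kappa b_i$ edges leave this ball. Repeatedly removing such balls gives $r$-clubs and cuts at most $\kappa t$ edges, as required.

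Suppose that the claim fails. Then $b_1>\kappa$, and for $1\le i\le r/2$,
$$(b_i-b_{i-1})(b_{i+1}-b_i)>\kappa b_i\ge\kappa b_{i-1}.$$
By the AM–GM inequality, $b_{i+1}>b_{i-1}+2\sqrt{\kappa b_{i-1}}$. When $b_{i-1}\ge\kappa$, this implies $\sqrt{b_{i+1}}>\sqrt{b_{i-1}}+\sqrt\kappa/2$. Apply it for $i=2,4,\dots,2j$, where $j=\lfloor r/4\rfloor$. We get
$$\sqrt{b_{2j+1}}>(1+j/2)\sqrt\kappa\ge\frac r8\sqrt\kappa=\sqrt t,$$
a contradiction. ∎

### A.2 Proof of Lemma 5.4

**(1)** Every $f_u$ changes by at most one along an edge. So do the largest and the second largest of these functions.

**(2)** We have $f_u(v)\ge f_v(v)\ge0$, so $\mathrm{dist}_G(u,v)\le\sigma_u\le r$. A step toward $u$ increases $f_u$ by one and every other function by at most one.

**(3)** The difference $f_u-f_{u'}$ exceeds $d$ on $Q_u$ and is below $-d$ on $Q_{u'}$. It changes by at most two along an edge.

**(4)** Put $\theta=\lceil2\log_2n\rceil/r$. If $\theta\ge1$, there is nothing to prove. Otherwise choose independent shifts with $\Pr[\sigma_u\ge i]=(1-\theta)^i$ for all integers $i\ge0$.

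Fix $v$ and $u$, and condition on all shifts except $\sigma_u$. Then $u$ is the center of $v$ exactly when $\sigma_u\ge a$, for some integer $a\ge0$. If $\sigma_u\ge a+\lambda+1$, then also $g(v)>\lambda$. Using memorylessness and summing over $u$, we get $\Pr[g(v)>\lambda]\ge(1-\theta)^{\lambda+1}$.

Now truncate each shift at $r$. This changes some shift with probability at most $ne^{-\theta r}\le1/n\le\theta$. After truncation, $\Pr[g(v)\le\lambda]\le(\lambda+2)\theta$, which gives the required bound in expectation.

Finally, under any product distribution on $\{0,\dots,r\}^V$,
$$\Pr[g(v)>\lambda]=\sum_u\sum_{a=0}^r\Pr[\sigma_u=a]\prod_{u'\ne u}\Pr\big[f_{u'}(v)<a-\mathrm{dist}_G(u,v)-\lambda\big].$$
For our distribution this can be evaluated exactly in polynomial time, also after any of the shifts have been fixed. The method of conditional expectations then finds the shifts deterministically. ∎
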